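\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Non-adaptive Learning of Random Hypergraphs of Large Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning one hyperedge of size $k$ with hyperedge-detection queries is equivalent to group testing with $k$ defective items \cite{ART}. We ask: ``{\em Does learning $m$ random hyperedges non-adaptively cost as much as $m$ group testing instances?}'' For $k=n^\theta$ and every fixed $m$, we determine the optimal number of queries, including the leading constant. The lower bound holds for all query designs, and a polynomial-time algorithm matches it. Whenever one hyperedge costs more than its entropy, that is, for $\theta>0.409\ldots$, two hyperedges cost strictly less than twice as much. The cost per hyperedge keeps falling with $m$ until it reaches the entropy. We then show that Erd\H{o}s-R\'enyi hypergraphs with $\bar m\to\infty$ expected hyperedges, $\bar m\le n^{O(1)}$, can be learned in polynomial time from $(1+o(1))\bar m k\log_2(n/k)$ non-adaptive queries for every rank $\ln^6 n\le k\le n^{1-\Omega(1)}$. This is optimal even among adaptive algorithms.
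\end{abstract}

\section{INTRODUCTION}

A hyperedge-detection query reveals whether a chosen set of vertices contains a hyperedge of a hidden hypergraph. Austhof, Reyzin and Tani \cite{ART} observed that, when there is only one hyperedge, complementing the queries and the answers turns this problem into group testing. Their algorithm for random hypergraphs isolates the hyperedges in random bundles of vertices and solves a group testing instance in each bundle.

This suggests that $m$ hyperedges should cost at least as much as $m$ group testing instances. That would be a real restriction when the rank $k$ is large, because non-adaptive group testing then needs more queries than the entropy of the hidden set. In this paper, we show that hyperedges are cheaper to learn together, and we compute the exact saving.

\subsection{Background and Related Work}

\paragraph{One Hyperedge} For group testing with $k=n^\theta$ defective items, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL} proved that the non-adaptive threshold is
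\[
\max\left\{\frac{1-\theta}{\ln 2},\ \frac{\theta}{\ln^2 2}\right\}k\ln n,
\]
and attained it in polynomial time. The first term is the counting bound. The second is larger when $\theta>\ln 2/(1+\ln 2)$. Bay, Price and Scarlett \cite{BPS} showed that the order is $\min\{k\ln n,n\}$ for general sparsity levels.

\paragraph{Several Hyperedges} Li, Fresacher and Scarlett \cite{LFS} learn random graphs with $O(\bar m\log n)$ non-adaptive queries, where $\bar m$ is the expected number of edges. Faster decoders appear in \cite{TS,Ta}. For $k$-uniform hypergraphs, \cite{ART} gives a fast algorithm with $O(k\bar m\log^2\bar m+k^2\bar m\log\bar m\log^2 n)$ queries, and algorithms with $O(k\bar m\log n)$ queries that enumerate all $k$-sets. Pham and Ta \cite{PT} reduce the decoding time at $O(\bar m\log n)$ queries. All of these works treat $k$ as a constant.

For growing rank, Balkanski, Hanguir and Wang \cite{BHW} learn uniform hypergraphs of maximum degree $\Delta\ge2$ with $O((2n)^{\Delta+1}\log^2 n)$ non-adaptive queries. The concomitant group testing problem of Bui and Scarlett \cite{BS} becomes, after complementation, the problem of learning disjoint hyperedges. For two hyperedges of size $k$ they use $O(k\log n)$ non-adaptive queries. To our knowledge, no optimal constant was known for growing rank and any $m\ge2$.

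\paragraph{Techniques} Our first algorithm adapts the spatially coupled design, weighted scores and iterative correction of \cite{CGHL} and its successors \cite{noisy,threshold}. Lemma~\ref{lem:area} is in the spirit of the area theorem of coding theory \cite{MMRU}. Our second algorithm uses concatenation, which in group testing goes back to \cite{KS}. Our lower bound builds on the positive-correlation method of \cite{MT,Aldridge,CGHL}. The main new difficulty there is that a design can switch hyperedges off across many queries at once, as bundles do.

\subsection{Our Results}

Let $H(y)=-y\ln y-(1-y)\ln(1-y)$. For $y,\theta\in(0,1)$, put $u=1-y^{1/m}$ and define
\[
\Psi_m(y)=m\,\ln\frac1u\,\ln\frac{1}{1-u(1-u)^{m-1}},
\qquad
c_m(\theta)=\min_{0<y<1}\ \max\left\{\frac{1-\theta}{H(y)},\ \frac{\theta}{\Psi_m(y)}\right\}.
\]
Sections~\ref{sec:typical} and~\ref{sec:coupled} give the two halves of the following threshold.

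\begin{theorem}\label{thm:fixed}
Fix $m\ge1$, $\theta\in(0,1)$ and $\varepsilon>0$. Let $G$ consist of $m$ uniformly random hyperedges of size $k=\lceil n^\theta\rceil$.
\begin{enumerate}
\item For large $n$, a polynomial-time algorithm makes at most $(1+\varepsilon)c_m(\theta)\,mk\ln n$ non-adaptive queries and outputs $G$ with probability at least $1-\varepsilon$.
\item Every algorithm that makes at most $(1-\varepsilon)c_m(\theta)\,mk\ln n$ non-adaptive queries outputs $G$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

The case $m=1$ is the theorem of \cite{CGHL}. The dependence on $m$ answers our question.

\begin{corollary}\label{cor:discount}
Let $\theta_m=\Psi_m(1/2)/(\ln 2+\Psi_m(1/2))$. If $\theta\le\theta_m$, then $c_m(\theta)$ equals the counting bound $(1-\theta)/\ln 2$. If $\theta>\theta_m$, it exceeds the counting bound and $c_{m+1}(\theta)<c_m(\theta)$. The sequence $\theta_m$ is strictly increasing, and $1-\theta_m\sim2/\ln m$.
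\end{corollary}

For example, $\theta_1\approx0.409$, $\theta_2\approx0.451$, $\theta_{10}\approx0.588$ and $\theta_{100}\approx0.714$. In Section~\ref{sec:many}, we let the number of hyperedges grow.

\begin{theorem}\label{thm:many}
Let $G$ be a $k$-uniform Erd\H{o}s-R\'enyi hypergraph with $\bar m\le n^{O(1)}$ expected hyperedges. Suppose that
\[
k\ge\ln^6 n,\qquad \ln(n/k)=\omega(\ln\ln n),\qquad \ln\bar m\cdot\ln(n/k)=\omega(\ln n).
\]
For every fixed $\varepsilon>0$, a polynomial-time algorithm makes at most $(1+\varepsilon)\bar mk\log_2(n/k)$ non-adaptive queries and outputs $G$ with probability $1-o(1)$. With $(1-\varepsilon)\bar mk\log_2(n/k)$ queries, even an adaptive algorithm succeeds with probability $o(1)$.
\end{theorem}

For $k\le n^{1-\Omega(1)}$, the last two conditions only say that $\bar m\to\infty$. The theorem also covers, for instance, $k=\lceil ne^{-\sqrt{\ln n}}\rceil$ and $\bar m=n$. There one hyperedge alone needs $\Omega(k\ln n)$ queries \cite{BPS}, while we spend $O(k\sqrt{\ln n})$ per hyperedge. The saving can therefore be an unbounded factor.

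\section{PRELIMINARIES}

\paragraph{Random Hypergraphs.} The hidden hypergraph $G$ has a known vertex set $V$ of size $n$, hyperedges $h_1,\dots,h_m$, and maximum degree $\Delta(G)$. In the Erd\H{o}s-R\'enyi model, each $k$-set is present independently with a known probability $q$, and $\bar m=q\binom nk$. Given $m$, we treat the hyperedges as independent uniform $k$-sets. This changes probabilities by at most $m^2/\binom nk=o(1)$. The \emph{trace} of $h_j$ on a set $U$ is $h_j\cap U$.

\paragraph{Problem Setup.} A query $S\subseteq V$ is positive (answer $1$) if it contains some $h_j$, and negative (answer $0$) otherwise. We often describe it by its \emph{omitted set} $T=V\setminus S$. The answer is negative exactly when $T$ meets every hyperedge. We write w.h.p.\ for ``with probability $1-o(1)$''.

\paragraph{Pivotal Queries.} A query is \emph{pivotal} for $(j,v)$ if changing whether $v$ belongs to $h_j$ changes its answer. Suppose $|T|=\lambda n/k$. Then $T$ misses a given hyperedge with probability about $u=e^{-\lambda}$, and the answer is negative with probability about $y=(1-u)^m$. For $v\in T$, the query is pivotal for $(j,v)$ with probability about $\pi=u(1-u)^{m-1}$. In this notation,
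\[
\Psi_m(y)=m\lambda\ln\frac1{1-\pi}.
\]
The two terms in $c_m(\theta)$ thus express two requirements. The answers must carry enough entropy, and every vertex of every hyperedge must have a pivotal query. As $m$ grows, a balanced query omits more vertices, so the second requirement becomes cheaper per hyperedge.

\section{TYPICAL INSTANCES AND THE LOWER BOUND}\label{sec:typical}

We first collect the properties of random hypergraphs that our algorithms use. We then turn to the lower bound.

\begin{definition}[Typical Family]
A family of sets is $(k,\gamma)$-typical if every set has size between $(1-\gamma)k$ and $(1+\gamma)k$, and any two of the sets share at most $\gamma k$ elements.
\end{definition}

\begin{lemma}\label{lem:typical}
Let $\ln^6n\le k\le n/\ln^2n$ and $m\le n^{O(1)}$. Put $\gamma=\ln^{-5/4}n$ and $\kappa=\ln^4n$, and fix a set $A$ of $\lceil\kappa n/k\rceil$ vertices. Then w.h.p.\ the hyperedges are $(k,\gamma)$-typical and their traces on $A$ are $(\kappa,\gamma)$-typical. If $\ln m\cdot\ln(n/k)=\omega(\ln n)$, then w.h.p.\ also $\Delta(G)=o(m)$.
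\end{lemma}

\begin{proof}
We use Chernoff bounds for hypergeometric variables. A trace has the wrong size with probability $e^{-\Omega(\gamma^2\kappa)}=n^{-\omega(1)}$. Given $h_j$ with a trace of the right size, $|h_j\cap h_l|$ and $|h_j\cap h_l\cap A|$ have means $o(\gamma k)$ and $o(\gamma\kappa)$. Each exceeds its allowed value with probability at most $e^{-\gamma\kappa}=n^{-\omega(1)}$. Finally, a vertex has degree at least $x=m/\sqrt{\ln m}$ with probability at most $(e\sqrt{\ln m}\,k/n)^x\le(k/n)^{x/2}$. Since $x\ge\ln m$, this is $n^{-\omega(1)}$ under the last hypothesis. Union bounds finish the proof.
\end{proof}

A design may omit the same vertices from many queries, so that only $J<m$ hyperedges take part in them. The next lemma shows that this never helps, and neither does mixing queries of different sizes.

\begin{lemma}\label{lem:dominate}
For any pairs $(J_1,y_1),\dots,(J_t,y_t)\in[m]\times(0,1)$, there is a $y\in(0,1)$ with
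\[
\sum_i H(y_i)\le tH(y)\qquad\text{and}\qquad\sum_i\Psi_{J_i}(y_i)\le t\Psi_m(y).
\]
If some $J_i<m$, the second inequality can be made strict. Moreover, $\Psi_m(1/2)$ is strictly increasing in $m$.
\end{lemma}

For part 2 of Theorem~\ref{thm:fixed}, we reveal the traces on the vertices that are omitted often. By Lemma~\ref{lem:dominate}, what remains of a design with too few queries violates one of the two requirements above. Appendix~\ref{app:lower} contains this proof, along with those of Lemma~\ref{lem:dominate} and Corollary~\ref{cor:discount}.

\section{THE \texttt{COUPLED-SWEEP} ALGORITHM}\label{sec:coupled}

In this section we prove the upper bound for fixed $m$. It holds for every typical hypergraph, which we will need in Section~\ref{sec:many}.

\begin{theorem}\label{thm:coupled}
Fix $m,\theta,\varepsilon$ and a sequence $\gamma=\gamma(n)\to0$, and let $k=\lceil n^\theta\rceil$. For large $n$, Algorithm~\ref{alg:coupled} runs in polynomial time and makes at most $(1+\varepsilon)c_m(\theta)mk\ln n$ non-adaptive queries. It recovers any given $(k,\gamma)$-typical hypergraph with $m$ hyperedges with probability at least $1-\varepsilon$.
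\end{theorem}

Let $y$ attain the minimum in $c_m(\theta)$, and put $\lambda=-\ln(1-y^{1/m})$ and $\alpha=(1+\varepsilon/2)c_m(\theta)$. For some $\delta>0$,
\begin{equation}\label{eq:slack}
\alpha H(y)\ge1-\theta+6\delta,\qquad\alpha\Psi_m(y)>\theta.
\end{equation}
We will choose further constants $s\ge2$, $\beta$, $\zeta$ and $L>s$, in this order. Set
\[
d=\left\lceil\frac{\alpha m\lambda\ln n}{s}\right\rceil,\qquad R=\left\lceil\frac{sk}{L\lambda}\right\rceil.
\]
Assign the vertices independently and uniformly to \emph{compartments} $V_1,\dots,V_L$. A \emph{window} is a union of $s$ cyclically consecutive compartments. For each of the $L$ windows we run $d$ independent \emph{rounds}. In a round, each vertex of the window picks one of $R$ \emph{bins} independently and uniformly, and each bin is the omitted set of one query. This gives $LdR=(1+o(1))\alpha mk\ln n$ queries, and every vertex takes part in $sd$ rounds.

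\begin{algorithm}[ht]
\caption{\texttt{COUPLED-SWEEP}}\label{alg:coupled}
\begin{algorithmic}
\State \textbf{Input:} Answers to the queries above, and to those of Lemma~\ref{lem:seed} for $U=V_1\cup\dots\cup V_{s-1}$.
\State \textbf{Output:} Sets $\hat h_1,\dots,\hat h_m$.
\State Initialize $\hat h_1,\dots,\hat h_m$ to the traces on $U$ found by Lemma~\ref{lem:seed}.
\For{$c=s,\dots,L$}
\State For all $v\in V_c$ and $j\in[m]$, add $v$ to $\hat h_j$ if the score of $(j,v)$ is at least $(1-\theta+2\delta)\ln n$.
\EndFor
\For{$\lceil\log_2n\rceil$ iterations}
\State For all $(j,v)$, count the rounds in which the bin of $v$ misses $\hat h_j\setminus\{v\}$ and has answer $0$.
\State Replace each $\hat h_j$ by the set of $v$ whose count is at least $\zeta\ln n$.
\EndFor
\State \textbf{Return} $\hat h_1,\dots,\hat h_m$.
\end{algorithmic}
\end{algorithm}

The decoder has three steps:
\begin{enumerate}
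\item It learns the traces on a few compartments using bundles. This also gives each hyperedge its index $j$ (Section~\ref{ssec:seed}).
\item It sweeps through the other compartments and scores each vertex using the compartments already decoded (Section~\ref{ssec:scores}).
\item It corrects the remaining errors using pivotal queries (Section~\ref{ssec:correct}).
\end{enumerate}
W.h.p.\ $|h_j\cap V_c|=(1+o(1))k/L$ for all $j$ and $c$. We fix compartments with this property.

\subsection{Bundles of Tests}\label{ssec:seed}

This step combines the bundles of \cite{CJBJ,LFS,ART} with the observation from \cite{BHW} that a bundle with several hyperedges reveals their intersection. It is wasteful, so we apply it only to a small part of $V$.

\begin{lemma}\label{lem:seed}
Suppose $G$ has at most $M$ hyperedges, and their traces on $U$ are $(\kappa,\gamma)$-typical with $\kappa\ge2$ and $\gamma\ln(4M)\le1/4$. For $\eta\in(0,1/2)$, the traces can be found in polynomial time, with probability at least $1-2\eta$, from $O(M\kappa\ln(M/\eta)\ln(Mn/\eta))$ non-adaptive queries.
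\end{lemma}

\begin{proof}
All queries contain $V\setminus U$. Form $b=\lceil11M\ln(M/\eta)\rceil$ bundles, each keeping every vertex of $U$ independently with probability $(4M)^{-1/\kappa}$. A bundle contains a given trace with probability at least $e^{-1/4}/(4M)$. Given this, it contains any other given trace with probability at most $e^{1/2}/(4M)$. So it contains the first trace alone with probability at least $1/(11M)$. With probability at least $1-\eta$, every trace is alone in some bundle.

In each bundle make $\lceil6\kappa\ln(bMn/\eta)\rceil$ queries, omitting each vertex of the bundle independently with probability $1/\kappa$. Fix a trace $f$ contained in the bundle and a vertex $v\in U\setminus f$. A query contains $f$ and omits $v$ with probability at least $\kappa^{-1}(1-1/\kappa)^{1.2\kappa}\ge1/(6\kappa)$. With probability at least $1-\eta$, such a query exists for every choice of bundle, $f$ and $v$.

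In that case, the positive queries of a bundle intersect, within $U$, exactly in the intersection of the traces that the bundle contains. This set has more than $\kappa/2$ elements if there is one such trace, and fewer if there are several. We output the intersections of size above $\kappa/2$ from the bundles that have a positive query.
\end{proof}

\subsection{Scores}\label{ssec:scores}

Let $v\in V_c$ with $c\ge s$. Consider a round in the window that starts at $V_{c-r}$, where $0\le r<s$, and let $T$ be the bin of $v$. The \emph{observation} of $v$ is the pair $(I,Y)$, where $Y$ is the answer for $T$ and
\[
I=\{j:\ h_j\cap T\cap(V_{c-r}\cup\dots\cup V_{c-1})=\emptyset\}.
\]
For $0\le\tau<\lambda$, put $z_\tau=1-e^{\tau-\lambda}$. We define laws $P^0_\tau,\dots,P^m_\tau$ on observations. Under $P^j_\tau$, each element of $[m]$ lies in $I$ independently with probability $e^{-\tau}$, and
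\[
\Pr[Y=0\mid I]=z_\tau^{|I\setminus\{j\}|}.
\]
Write $\tau_r=\lambda r/s$. The set $T\setminus\{v\}$ misses a given hyperedge in a given compartment of the window with probability $e^{-\lambda/s}+o(1)$. These events are asymptotically independent, since w.h.p.\ $T\setminus\{v\}$ avoids the $o(k)$ vertices that lie in two hyperedges. Hence the law of the observation tends to $P^0_{\tau_r}$ if $v$ is in no hyperedge, and to $P^j_{\tau_r}$ if $v$ is in $h_j$ only. The convergence is uniform in $v$.

\begin{lemma}\label{lem:area}
For $j\in[m]$, we have $m\int_0^\lambda\KL(P^j_\tau\|P^0_\tau)\,d\tau=H(y)$.
\end{lemma}

\begin{proof}
Let $N\sim\mathrm{Bin}(m,e^{-\tau})$ and $\Phi(\tau)=\E H(z_\tau^N)$. For any fixed function $F$, we have $\frac{d}{d\tau}\E F(N)=\E[N(F(N-1)-F(N))]$. Also $\frac{d}{d\tau}z_\tau=z_\tau-1$. With $a=z_\tau^{N-1}$ and $b=z_\tau^N$, and with $N=0$ contributing zero, this gives
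\[
\Phi'(\tau)=\E\big[N\big(H(a)-H(b)-H'(b)(a-b)\big)\big]
=-\E\big[N\,\KL(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\big]
=-m\,\KL(P^j_\tau\|P^0_\tau).
\]
Finally, $\Phi(0)=H(y)$ and $\Phi(\tau)\to0$ as $\tau\to\lambda$.
\end{proof}

The integrand is nonnegative and continuous on $[0,\lambda)$. By Fatou's lemma and \eqref{eq:slack}, we can fix $s$ so that $\frac{\alpha m\lambda}{s}\sum_r\KL(P^j_{\tau_r}\|P^0_{\tau_r})\ge1-\theta+5\delta$. Reading $0/0$ as $1$, define the bounded weights
\[
\sigma_{j,r}(I,Y)=\ln\left(\beta+(1-\beta)\frac{P^j_{\tau_r}(I,Y)}{P^0_{\tau_r}(I,Y)}\right).
\]
Let $\E_l$ denote expectation under $P^l_{\tau_r}$. For small enough $\beta>0$,
\begin{equation}\label{eq:weights}
\E_0e^{\sigma_{j,r}}=1,\qquad
\frac{\alpha m\lambda}{s}\sum_r\E_j\sigma_{j,r}\ge1-\theta+4\delta,\qquad
\sum_r\E_l\sigma_{j,r}<0\quad(l\in[m]\setminus\{j\}).
\end{equation}
The first statement is immediate. The second follows from $\E_j\sigma_{j,r}\ge\KL(P^j_{\tau_r}\|P^0_{\tau_r})+\ln(1-\beta)$. For the third, when $r\ge1$ the observation $(\{j\},1)$ has weight $\ln\beta$ and positive probability under $P^l_{\tau_r}$, while all weights are bounded above independently of $\beta$.

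The \emph{ideal score} of $(j,v)$ is the sum of $\sigma_{j,r}(I,Y)$ over the $sd$ rounds of $v$. The \emph{score} used by the algorithm is the same sum, with each $I$ computed from the current estimates. Call $v\in V_s\cup\dots\cup V_L$ \emph{good} if, for every $j$, its ideal score is at least $(1-\theta+3\delta)\ln n$ when $v\in h_j$, and at most $(1-\theta+\delta)\ln n$ when $v\notin h_j$. Otherwise call it \emph{bad}.

\begin{lemma}\label{lem:good}
W.h.p.\ there are $o(k)$ bad vertices.
\end{lemma}

\begin{proof}
The rounds are independent. If $v$ is in no hyperedge, then by \eqref{eq:weights} the exponential of each of its ideal scores has mean $(1+o(1))^{sd}=n^{o(1)}$. So $v$ is bad with probability at most $n^{-(1-\theta+\delta)+o(1)}=o(k/n)$. If $v$ is in exactly one hyperedge, it is bad with probability $o(1)$, by \eqref{eq:weights} and Hoeffding's inequality. There are $O(k)$ such vertices, and only $o(k)$ vertices lie in several hyperedges. The lemma follows from Markov's inequality.
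\end{proof}

\subsection{Correcting Errors}\label{ssec:correct}

\begin{lemma}\label{lem:pivotal}
If $\zeta>0$ is small enough, then w.h.p., for every $j$ and every $v\in h_j$, at least $2\zeta\ln n$ rounds contain a query pivotal for $(j,v)$.
\end{lemma}

\begin{proof}
In each of the $sd$ rounds of $v$, independently, the bin of $v$ misses $h_j\setminus\{v\}$ and meets all other hyperedges with probability at least $\pi-o(1)$, where $\pi=e^{-\lambda}(1-e^{-\lambda})^{m-1}$. With $a=\lceil2\zeta\ln n\rceil$, the pair $(j,v)$ fails with probability at most
\[
\binom{sd}{a}(1-\pi+o(1))^{sd-a}\le n^{-\alpha\Psi_m(y)+O(\zeta\ln(1/\zeta))+o(1)}.
\]
By \eqref{eq:slack}, this is $o(1/k)$ for small $\zeta$.
\end{proof}

Fix such a $\zeta$ that also satisfies $2\zeta\max|\sigma_{j,r}|<\delta$. Say that $X\subseteq V$ \emph{disturbs} a vertex $v$ if the bin of $v$ meets $X\setminus\{v\}$ in at least $\zeta\ln n$ rounds.

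\begin{lemma}\label{lem:expand}
There is a constant $\xi>0$ such that w.h.p.\ every set $X$ with $|X|\le\xi k$ disturbs at most $|X|/2$ vertices.
\end{lemma}

\begin{proof}
Suppose $X$ disturbs $a=\lfloor|X|/2\rfloor+1$ vertices, and add these to $X$ to form $W$. Then $|W|\le\min\{3a,2\xi k\}$. Reveal the $sd|W|$ bin choices of $W$ one at a time. Call a choice a \emph{collision} if its bin already holds a vertex of $W$. A bin with $i\ge2$ vertices of $W$ accounts for at least $i/2$ collisions. So there are at least $a\zeta\ln n/2\ge|W|\zeta\ln n/6$ collisions.

For a fixed $W$, each choice is a collision with conditional probability at most $2\xi k/R$. Since $sd=O(\ln n)$ and $R=\Theta(k)$, the probability of that many collisions is at most
\[
2^{sd|W|}(2\xi k/R)^{|W|\zeta\ln n/6}\le n^{-2|W|}
\]
for small $\xi$. The sum over all nonempty $W$ is $o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coupled}}

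\begin{proof}
Apply Lemma~\ref{lem:seed} with $M=m$, $\kappa=(s-1)k/L$ and $\eta=\varepsilon/3$, assuming as we may that $\varepsilon<1$. This costs $O((s/L)k\ln n)$ queries, with a constant independent of $L$. For large $L$, the total is therefore at most $(1+\varepsilon)c_m(\theta)mk\ln n$. With probability at least $1-\varepsilon$, the conclusions of Lemmas~\ref{lem:seed}, \ref{lem:good}, \ref{lem:pivotal} and~\ref{lem:expand} all hold. Assume that they do.

Call a vertex \emph{wrong} if its membership in some $\hat h_j$ is incorrect. Let $X_c$ be the set of wrong vertices in $V_1\cup\dots\cup V_c$ after the sweep, so $X_{s-1}=\emptyset$. If $X_{c-1}$ does not disturb $v\in V_c$, then the scores of $v$ are within $\delta\ln n$ of the ideal ones, with strict inequality. If $v$ is also good, it is classified correctly. By induction, $|X_c|\le\frac32|X_{c-1}|+o(k)=o(k)$, since $L$ is constant.

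Now consider a correction step that starts with a set $X$ of $o(k)$ wrong vertices. If all estimates were exact, the count of $(j,v)$ would be $0$ for $v\notin h_j$, and at least $2\zeta\ln n$ for $v\in h_j$. If $X$ does not disturb $v$, the actual count differs from this by less than $\zeta\ln n$, and $v$ is classified correctly. Each step thus at least halves the number of wrong vertices, and none remain at the end.
\end{proof}

Together with Lemma~\ref{lem:typical}, this proves part 1 of Theorem~\ref{thm:fixed}.

\section{A GROWING NUMBER OF HYPEREDGES}\label{sec:many}

We now prove Theorem~\ref{thm:many}. Its hypotheses imply $\bar m\to\infty$, so $m=(1+o(1))\bar m$ w.h.p. Take $A$, $\kappa$ and $\gamma$ from Lemma~\ref{lem:typical}, and fix a $G$ with $m=(1+o(1))\bar m$ that satisfies all conclusions of that lemma. Note that $\bar m^{\gamma}=1+o(1)$. The algorithm submits three independent batches of queries at once:
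\begin{enumerate}
\item The first finds the traces $h_j\cap A$, which we call \emph{addresses}. By Lemma~\ref{lem:seed} with $\eta=1/n$, this succeeds w.h.p.\ with $O(\bar m\ln^6n)$ queries.
\item The second consists of bundles that each hold a large constant number of hyperedges. Each bundle is hashed to an instance of constant size, which Algorithm~\ref{alg:coupled} solves. The addresses tell us which decoded set comes from which hyperedge.
\item The third consists of Bernoulli queries that correct the remaining errors.
\end{enumerate}

\subsection{Hashed Bundles}

Choose a small constant $\delta$, then a large constant $M$, and then a large integer $k'$. Put
\[
m'=\lceil(1+\delta)M\rceil,\qquad n'=k'^3,\qquad x=n'/k',\qquad w=M/\bar m.
\]
We have $1/3<\theta_1\le\theta_{m'}$. So Theorem~\ref{thm:coupled} gives an \emph{inner algorithm} on $n'$ vertices with at most $(1+\delta)m'k'\log_2x$ queries. It recovers any $(k',k'^{-1/4})$-typical family of $m'$ sets with probability at least $1-\delta$. Split its vertex set into $\lceil\sqrt{k'}\rceil$ \emph{tags} and a set $\Sigma$ of \emph{symbols}.

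A bundle treats the vertices of $V$ independently, as follows.
\begin{itemize}
\item A vertex of $A$ is \emph{deleted} with probability $1-w^{1/\kappa}$. If it is not deleted, it is \emph{mapped} to at most one tag, each tag having probability $1/\kappa$.
\item A vertex outside $A$ is, with probability $k'/k$, mapped to a uniformly random symbol.
\item All remaining vertices are \emph{kept}.
\end{itemize}
A hyperedge is \emph{active} if it has no deleted vertex. Its \emph{image} is the set of tags and symbols to which its vertices are mapped. For each query $S'$ of a fresh copy of the inner algorithm, we query the kept vertices together with those mapped into $S'$. The answer is positive exactly when $S'$ contains the image of an active hyperedge.

From the addresses, the decoder knows the active hyperedges and their tags. It ignores the bundle if more than $m'$ hyperedges are active. Otherwise it pads the family of images to $m'$ sets with random $k'$-subsets of $\Sigma$, updates the answers accordingly, and runs the inner decoder. Suppose that $h_j$ is active, that exactly one decoded set $g_j$ has the same tags as $h_j$, and that $|g_j|\le2k'$. Then the bundle casts a \emph{vote} for $(j,v)$ for every $v\notin A$ mapped into $g_j$. In the analysis, votes are defined using the true addresses.

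\begin{lemma}\label{lem:votes}
Let $r=\lceil\gamma k\rceil$ and $\mu=wrk'/k$. Fix $j$ and an $r$-set $U\subseteq V\setminus A$. Let $Z$ be the number of votes that one bundle casts for the pairs $(j,v)$ with $v\in U$. For large $n$:
\begin{enumerate}
\item if $U\subseteq h_j$, then $\Pr[Z\ge1]\ge(1-4\delta)\mu$;
\item if $U\cap h_j=\emptyset$, then $\E x^Z\le1+3\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
By typicality, any $i\le3$ distinct hyperedges are all active with probability $(1+o(1))w^i$. The number $N$ of mapped vertices in $U$ is $\mathrm{Bin}(r,k'/k)$. It is independent of the deletions, and its mean tends to $0$.

For part 1, the event that $h_j$ is active and $N=1$ has probability $(1+o(1))\mu$. Given this event, the number of other active hyperedges has mean $M+o(1)$ and variance at most $M+o(1)$. For large $M$, Chebyshev's inequality shows that at most $m'$ hyperedges are active with probability at least $1-\delta$. Condition on such deletions as well.

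W.h.p.\ no vertex outside $U$ that lies in two active hyperedges is mapped. As $n\to\infty$, the active hyperedges therefore behave independently outside $U$. Each receives every tag independently with probability $1-1/e$, and a $\mathrm{Poisson}(k')$ number of uniform symbols. The set $U$ contributes one more symbol. So for large $k'$, with probability at least $1-\delta$, all of the following hold:
\begin{itemize}
\item the active hyperedges have distinct, nonempty sets of tags;
\item all sets in the padded family have size within $k'^{3/4}$ of $k'$;
\item no symbol is drawn twice, since $O(m'k')$ draws are made from about $k'^3$ symbols.
\end{itemize}
The padded family is then $(k',k'^{-1/4})$-typical. The inner algorithm recovers it with probability at least $1-\delta$, and then $Z=1$. Hence $\Pr[Z\ge1]\ge(1-o(1))(1-\delta)^3\mu$.

For part 2, let $v\in U$. The probability that $h_j$ is active, $v$ is mapped, and $v$ lies in another active hyperedge is at most $(1+o(1))\Delta(G)w^2k'/k=o(wk'/k)$. If $v$ lies in no active hyperedge, its symbol affects no answer, so it falls in $g_j$ with probability at most $2k'/|\Sigma|$. Thus $x\,\E Z\le(2n'/|\Sigma|+o(1))\mu$. Also
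\[
x^Z\le1+xZ+x^N\mathbf 1[N\ge2,\ h_j\text{ active}],
\]
and the last term has mean $O(w(rk'/k)^2)=o(\mu)$. Since $n'/|\Sigma|$ is close to $1$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

\begin{proof}
Let $\nu=\ln(n/k)/((1-7\delta)\ln x)$, and use $b=\lceil\nu k/(wk')\rceil$ independent bundles. Then $r\nu\le b\mu\le(1+o(1))r\nu$. For small $\delta$ and large $M$, the bundles cost at most
\[
b(1+\delta)m'k'\log_2x=(1+o(1))\frac{(1+\delta)m'}{(1-7\delta)M}\,\bar mk\log_2\frac nk\le\left(1+\frac\varepsilon2\right)\bar mk\log_2\frac nk
\]
queries. Let $\hat h_j$ consist of the address of $h_j$ and all $v$ for which $(j,v)$ has at least $(1-5\delta)\nu$ votes.

By part 1 of Lemma~\ref{lem:votes} and the Chernoff bound, $\hat h_j$ misses a given $r$-subset of $h_j\setminus A$ with probability at most $e^{-\delta^2r\nu/2}$. There are at most $(e/\gamma)^r=e^{o(r\nu)}$ such subsets. By part 2 and Markov's inequality, $\hat h_j$ contains a given $r$-set disjoint from $h_j\cup A$ with probability at most
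\[
e^{4r\nu}x^{-(1-5\delta)r\nu}\le x^{-(1-6\delta)r\nu}\le(n/k)^{-(1+\delta)r},
\]
provided $\ln x\ge4/\delta$. There are at most $(en/r)^r=(n/k)^{(1+o(1))r}$ such sets. Both counts use $\ln(n/k)=\omega(\ln\ln n)$. Since $r=\omega(\ln n)$, we may also take a union bound over $j$. So w.h.p.\ $|h_j\setminus\hat h_j|<r$ and $|\hat h_j\setminus h_j|<r$ for every $j$. Fix such estimates.

In the third batch, each query omits every vertex independently with probability
\[
\rho=1-(4\bar m)^{-1/k}=(1+o(1))\ln(4\bar m)/k.
\]
Note that $r\rho=o(1)$. Call a query \emph{useful} for $(j,v)$ if it omits $v$ and contains $\hat h_j\setminus\{v\}$. This has probability $(1+o(1))\rho/(4\bar m)$.

If $v\notin h_j$, a useful query is negative only if it omits a vertex of $h_j\setminus\hat h_j$, which has probability at most $r\rho=o(1)$. If $v\in h_j$, a useful query is positive only if it contains another hyperedge, which has probability at most $m(1-\rho)^{k-2r}=1/4+o(1)$.

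Make $\lceil4C\bar m\ln n/\rho\rceil$ queries. Put $v$ in the $j$th output set if at least $(C/3)\ln n$ of them are negative and useful for $(j,v)$. By the Chernoff bound, each pair is misclassified with probability at most $n^{-C/12}$. For a large constant $C$, w.h.p.\ all pairs are correct. The first and third batches together cost
\[
O\left(\bar m\ln^6n+\bar mk\frac{\ln n}{\ln\bar m}\right)=o\left(\bar mk\ln\frac nk\right)
\]
queries, and every step takes polynomial time.

For the lower bound, given $m$, the hypergraph is uniform over at least $((n/k)^k/m)^m=(n/k)^{(1-o(1))\bar mk}$ possibilities. A deterministic algorithm with $t$ queries, adaptive or not, is correct on at most $2^t$ of them. Averaging over the random bits gives the same bound for randomized algorithms.
\end{proof}

\section{OPEN PROBLEMS}

Our results do not cover ranks very close to $n$, where $\ln\bar m\cdot\ln(n/k)=O(\ln n)$. In particular, we do not know how the cost per hyperedge depends on $\bar m$ when $k=\Theta(n)$. Our decoders also examine every vertex, and it would be interesting to reach the same constants with decoding time nearly linear in $\bar mk$.

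\begin{thebibliography}{99}\small
\bibitem{Aldridge} M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{ART} B. Austhof, L. Reyzin, E. Tani. Non-adaptive learning of random hypergraphs with queries. ISIT 2025. arXiv:2501.12771.
\bibitem{BHW} E. Balkanski, O. Hanguir, S. Wang. Learning low degree hypergraphs. COLT 2022.
\bibitem{BPS} W. H. Bay, E. Price, J. Scarlett. Optimal non-adaptive probabilistic group testing in general sparsity regimes. arXiv:2006.01325.
\bibitem{BS} T. V. Bui, J. Scarlett. Concomitant group testing. arXiv:2309.04221.
\bibitem{CJBJ} S. Cai, M. Jahangoshahi, M. Bakshi, S. Jaggi. Efficient algorithms for noisy group testing. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{CGHL} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick. Optimal group testing. COLT 2020. arXiv:1911.02287.
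\bibitem{noisy} A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien, O. Scheftelowitsch. Noisy group testing via spatial coupling. arXiv:2402.02895.
\bibitem{threshold} A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. M\"uller, C. Riddlesden, O. Scheftelowitsch. Algorithms for threshold group testing. arXiv:2606.27127.
\bibitem{DS} P. Diaconis, M. Shahshahani. Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.}, 1987.
\bibitem{KS} W. Kautz, R. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inf. Theory}, 1964.
\bibitem{LFS} Z. Li, M. Fresacher, J. Scarlett. Learning Erd\H{o}s-R\'enyi random graphs via edge detecting queries. NeurIPS 2019.
\bibitem{MMRU} C. M\'easson, A. Montanari, T. Richardson, R. Urbanke. The generalized area theorem and some of its consequences. \emph{IEEE Trans. Inf. Theory}, 2009.
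\bibitem{MT} M. M\'ezard, C. Toninelli. Group testing with random pools: optimal two-stage algorithms. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{PT} H. Pham, H. Ta. A fast hierarchical splitting approach for non-adaptive learning of random hypergraphs. arXiv:2605.09970.
\bibitem{Ta} H. Ta. Non-adaptive learning of sparse Erd\H{o}s--R\'enyi graphs via affine splitting. arXiv:2609.33704.
\bibitem{TS} H. Ta, J. Scarlett. A fast binary splitting approach for non-adaptive learning of Erd\H{o}s--R\'enyi graphs. arXiv:2511.17240.
\end{thebibliography}

\appendix
\section{PROOFS FOR SECTION~\ref{sec:typical}}\label{app:lower}

\subsection{The Threshold Function}

\begin{proof}[Proof of Lemma~\ref{lem:dominate}]
Both $H(y)$ and $\Psi_1(y)=\ln y\,\ln(1-y)$ are maximized at $y=1/2$, which settles $m=1$. Let $m\ge2$. Since $\Psi_1(1/2)=0.480\ldots<0.569\ldots=\Psi_2(1/2)$, we may replace every pair with $J_i=1$ by $(2,1/2)$. It then suffices to prove three facts for real $J\ge2$:
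\begin{enumerate}
\item[(a)] $\Psi_J(y)$ is increasing in $y$ on $(0,1/e]$;
\item[(b)] for $y\ge1/e$, $\Psi_J(y)$ is strictly increasing in $J$;
\item[(c)] $\Psi_J(y)$ is concave in $y$ on $[1/e,1)$.
\end{enumerate}
Indeed, by (a) we may raise each $y_i$ to at least $1/e$, which does not decrease $H(y_i)$. By (b) we may raise each $J_i$ to $m$. By (c) and the concavity of $H$, the mean of the $y_i$ then works.

Write $y=e^{-Jx}$ and
\[
z=e^{-x},\quad u=1-z,\quad\lambda=\ln\frac1u,\quad\pi=uz^{J-1},\quad B=\ln\frac1{1-\pi},\quad w=1-Ju,
\]
so that $\Psi_J=J\lambda B$. We have $\pi\le B\le\pi/(1-\pi)$ and $\pi\le uz\le1/4$. The inequality $(1-a)/\ln(1/a)\ge\sqrt a$ on $(0,1)$ gives $z/\lambda\ge\sqrt u$ and $u/x\ge\sqrt z$. With primes denoting derivatives in $x$ at fixed $J$,
\[
\lambda'=-\frac zu,\qquad\lambda''=\frac z{u^2},\qquad\pi'=\frac{\pi w}u,\qquad\pi''+J\pi'=-\frac{(J-1)\pi}u.
\]

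(a) We have $u(\ln\Psi_J)'=\frac{\pi w}{(1-\pi)B}-\frac z\lambda$, which is negative if $w\le0$. If $w>0$, then $u<1/2$, and $Jx\ge1$ gives $w\le1-u/x\le1-\sqrt z\le u$. The expression is then at most $4u/3-\sqrt u<0$. So $\Psi_J$ decreases in $x$ and increases in $y$.

(b) Now fix $y$ and let $x=\ln(1/y)/J$ vary. Here $x\le1/2$, so $u<0.4$. Using $\pi=y(e^x-1)$ and $1/(1-\pi)\le1/(1-uz)\le1+u$, we get
\[
u\,\frac{d}{dx}\ln\Psi_J=\frac{\pi}{(1-\pi)B}-\frac ux-\frac z\lambda\le1+u-\sqrt{1-u}-\sqrt u.
\]
The right side is convex in $u$, zero at $0$ and negative at $0.4$. It is therefore negative in between.

(c) Here $Ju\le Jx\le1$, so $0\le w\le1$. The second derivative of $\Psi_J$ in $y$ has the sign of
\[
(\lambda B)''+J(\lambda B)'=\frac{zw}{u^2}\left(B-\frac{2\pi}{1-\pi}\right)+\frac{\lambda\pi}{u(1-\pi)}\left(\frac{\pi w^2}{u(1-\pi)}-(J-1)\right).
\]
Both terms are nonpositive, the second because $\frac{\pi}{u(1-\pi)}\le\frac z{1-uz}\le1$.
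\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discount}]
The function $H$ attains its maximum $\ln2$ only at $1/2$. So $c_m(\theta)=(1-\theta)/\ln2$ exactly when $\theta/\Psi_m(1/2)\le(1-\theta)/\ln2$, that is, when $\theta\le\theta_m$.

Let $\theta>\theta_m$, and let $y_1$ attain $c_m(\theta)$. Lemma~\ref{lem:dominate} gives a $y$ with $H(y)\ge H(y_1)$ and $\Psi_{m+1}(y)>\Psi_m(y_1)$. If $y\ne1/2$, move it slightly towards $1/2$. In either case, both $(1-\theta)/H(y)$ and $\theta/\Psi_{m+1}(y)$ are now below $c_m(\theta)$. The claims about $\theta_m$ follow from Lemma~\ref{lem:dominate} and $\Psi_m(1/2)\sim\frac12\ln2\,\ln m$.
\end{proof}

\subsection{Proof of Part 2 of Theorem~\ref{thm:fixed}}

We use the following variance bound. Let $f_1,\dots,f_m$ be independent uniform subsets, of prescribed sizes, of an $N$-element set. A \emph{swap} replaces one element of one $f_j$ by a non-element. The Laplacian of the Johnson graph has spectral gap $N$ \cite{DS}, and Cartesian products preserve this gap. So for any function $F(f_1,\dots,f_m)$, writing $F'$ for its value after a swap,
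\begin{equation}\label{eq:poincare}
\Var F\le\frac1N\,\E\sum_{\text{swaps}}(F-F')_+^2.
\end{equation}

\begin{proof}
We may assume that the algorithm is deterministic. Let its omitted sets be $T_1,\dots,T_t$, where $t\le(1-\varepsilon)c_m(\theta)mk\ln n$.

\medskip\noindent\emph{Step 1: simplifying the design.} Put $\Gamma=(n/k)\ln^2n$ and $D=\ln^4n$. A query with $|T_i|>\Gamma$ is positive with probability at most $me^{-\ln^2n}$. We discard all such queries and give the decoder the answer $0$ for them. This changes the success probability by $o(1)$.

Let $U$ be the set of vertices that lie in at most $D$ of the remaining sets $T_i$, and let $N=|U|$. Then $n-N\le t\Gamma/D=O(n/\ln n)$. Condition on the sets $h_j\setminus U$. The traces $f_j=h_j\cap U$ are now independent uniform subsets of $U$ of fixed sizes $k_j$, and w.h.p.\ $k_j=(1-o(1))k$ for all $j$. We bound the success probability uniformly over such conditionings.

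Let $I_i$ be the set of $j$ for which $h_j\setminus U$ misses $T_i$, and let $J_i=|I_i|$. Replace $T_i$ by $T_i\cap U$, and let $\ell_i$ be its new size. Query $i$ is negative exactly when $T_i$ meets $f_j$ for every $j\in I_i$. Discard the queries with $J_i=0$ or $\ell_i=0$, whose answers are fixed. For the others, put
\[
\lambda_i=k\ell_i/n,\qquad y_i=(1-e^{-\lambda_i})^{J_i},\qquad\pi_i=e^{-\lambda_i}(1-e^{-\lambda_i})^{J_i-1}.
\]
By definition, every $y$ satisfies $c_m(\theta)H(y)\le1-\theta$ or $c_m(\theta)\Psi_m(y)\le\theta$. By Lemma~\ref{lem:dominate}, one of the following therefore holds:
\begin{align}
\sum_iH(y_i)&\le(1-\varepsilon)(1-\theta)\,mk\ln n,\label{eq:caseA}\\
\sum_iJ_i\lambda_i\ln\frac1{1-\pi_i}&\le(1-\varepsilon)\theta\,mk\ln n.\label{eq:caseB}
\end{align}
Note that for each vector of answers, the decoder is correct on at most $m^m$ tuples $(f_1,\dots,f_m)$.

\medskip\noindent\emph{Step 2: too little entropy.} Suppose \eqref{eq:caseA} holds. Query $i$ is negative with probability $y_i+o(1)$, uniformly in $i$. Let $Q$ be the product law on answer vectors under which answer $i$ is $0$ with probability $(1-2\beta)y_i+\beta$, for a small constant $\beta>0$. Let $F=-\ln Q(Y)$, where $Y$ is the true answer vector. Then
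\[
\E F\le\sum_iH(y_i)-t\ln(1-2\beta)+o(t)\le(1-\varepsilon/2)(1-\theta)mk\ln n.
\]
A swap changes at most $2D$ answers, and there are at most $mkN$ swaps. So \eqref{eq:poincare} gives $\Var F=O(kD^2)$. Hence w.h.p.\ $F\le F_0:=(1-\varepsilon/3)(1-\theta)mk\ln n$. At most $e^{F_0}$ answer vectors satisfy this bound, while there are $\exp((1-\theta-o(1))mk\ln n)$ equally likely tuples. The success probability is $o(1)$.

\medskip\noindent\emph{Step 3: too few pivotal queries.} Suppose instead that \eqref{eq:caseB} holds. By averaging, some index, say $1$, satisfies
\begin{equation}\label{eq:one}
\sum_{i:\,1\in I_i}\lambda_i\ln\frac1{1-\pi_i}\le(1-\varepsilon)k\ln k.
\end{equation}
For $v\in U$, query $i$ is pivotal for $(1,v)$ exactly when $v\in T_i$, $1\in I_i$, the set $f_1$ misses $T_i\setminus\{v\}$, and every $f_j$ with $j\in I_i\setminus\{1\}$ meets $T_i$. Call $v$ \emph{idle} if no query is pivotal for $(1,v)$. Let $X_1$ count the idle vertices in $f_1$, and let $X_0$ count those in $U\setminus f_1$.

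First consider the product law $\Pr^*$ under which each vertex of $U$ joins each $f_j$ independently with probability $p_j=k_j/N$. For $1\in I_i$ and $\ell_i\ge2$, query $i$ is pivotal for a given $v\in T_i$ with probability
\[
\pi_i^*=(1-p_1)^{\ell_i-1}\prod_{j\in I_i\setminus\{1\}}\big(1-(1-p_j)^{\ell_i}\big).
\]
Uniformly in $i$, we have $-\lambda_i\ln(1-\pi_i^*)\le-\lambda_i\ln(1-\pi_i)+o(1)$. For $\lambda_i$ in a compact subset of $(0,\infty)$ this follows from continuity. As $\lambda_i\to0$ or $\lambda_i\to\infty$, the left side tends to $0$, because $\pi_i^*\le e^{-\lambda_i/3}$.

The events that the queries are not pivotal for $(1,v)$ are all increasing in $f_1$ and decreasing in the other $f_j$. By Harris's inequality, $\Pr^*[v\text{ idle}]$ is at least the product of their probabilities. At least $N-t=(1-o(1))n$ vertices $v\in U$ have no query with $T_i=\{v\}$. Applying Jensen's inequality over these vertices, and then \eqref{eq:one}, gives
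\[
\sum_{v\in U}{\Pr}^*[v\text{ idle}]\ge(1-o(1))\,n\exp\Bigg(\frac{1+o(1)}{n}\sum_{i:\,1\in I_i,\ \ell_i\ge2}\ell_i\ln(1-\pi_i^*)\Bigg)\ge nk^{-1+\varepsilon-o(1)}.
\]
Under $\Pr^*$, whether $v$ is idle is independent of whether $v\in f_1$.

We now return to the uniform law. Both of these events depend only on the traces of the $f_j$ on a fixed set of $g\le D\Gamma+1$ vertices. A given trace of $f_j$ of size $a\le k^{1/3}$ has probability
\[
\prod_{i<a}\frac{k_j-i}{N-i}\prod_{i<g-a}\left(1-\frac{k_j-a}{N-a-i}\right)\ge p_j^a(1-p_j)^{g-a}\,e^{-O(a^2/k+p_jg^2/N)}.
\]
The last factor is $1-o(1)$. Larger traces have total probability $n^{-\omega(1)}$ under $\Pr^*$, because $p_jg=O(\ln^6n)$. Consequently,
\begin{equation}\label{eq:means}
\E X_1\ge k^{\varepsilon-o(1)},\qquad\E X_0\ge(n/k)\,k^{\varepsilon-o(1)}.
\end{equation}

\medskip\noindent\emph{Step 4: concentration.} A swap involves two vertices, so it affects at most $2D$ queries. Each query is pivotal for at most one member of $f_1$, and for at most $\Gamma$ vertices in all. So a swap lowers $X_1$ by at most $2D+1$, and $X_0$ by at most $2D\Gamma+1$.

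Fix an idle vertex $v$. For each $T_i\ni v$ such that $f_1$ meets $T_i\setminus\{v\}$, mark one vertex of that intersection. A swap can make $v$ non-idle, or change whether $v\in f_1$, in only two ways. It may remove $v$ or a marked vertex from $f_1$. Or it may insert $v$, or a vertex of some $T_i\ni v$, into one of the $f_j$. The number of such swaps is at most
\[
(D+1)N+mk(D\Gamma+1)=O(N\ln^6n).
\]
Thus $\sum_{\text{swaps}}(F-F')_+\le O(N\ln^6n)\,F$ for $F\in\{X_0,X_1\}$. By \eqref{eq:poincare},
\[
\Var X_1=O(\ln^{10}n)\,\E X_1,\qquad\Var X_0=O\big((n/k)\ln^{12}n\big)\,\E X_0.
\]
By \eqref{eq:means} and Chebyshev's inequality, w.h.p.\ $X_0,X_1\ge k^{\varepsilon/2}$.

Finally, take idle vertices $v\in f_1$ and $v'\notin f_1$. Replacing $f_1$ by $f_1\setminus\{v\}$ or by $f_1\cup\{v'\}$ changes no answer. By monotonicity, neither does replacing it by $(f_1\setminus\{v\})\cup\{v'\}$, which lies between these two sets. So w.h.p.\ the true answer vector is shared by at least $k^\varepsilon$ equally likely tuples. The success probability is at most $o(1)+m^mk^{-\varepsilon}=o(1)$.
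\end{proof}

\end{document}
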